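\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Levy}{L\'{e}vy}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bmean}{\mathbf{m}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
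\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\vect}{\mathrm{vec}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\title{Sample Size and Design for Efficient Estimation of Multivariate Continuous-time Autoregressive Processes with Unknown Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
We determine how many discrete observations are needed to estimate the coefficients of a stationary multivariate CAR($p$) process as precisely as from a continuous record on $[0,t]$. The driving \Levy{} process is square-integrable, with a known untruncated drift, a known non-degenerate Gaussian covariance and an unknown \Levy{} measure. For finite jump activity, the limit law of the continuous-time maximum likelihood estimator can be attained at every parameter value from $N_t$ suitably placed observations if and only if $N_t$ is at least of order $t\log^2t$. If we only know that the $r$-th powers of the jumps are summable, for a given $r\in(0,1)$, the threshold is $t^{(2-r)/(2-2r)}\log t$. For $r=1$ no number of observations is enough. The lower bounds allow the observation times to be chosen sequentially. The upper bounds use deterministic partitions containing short bursts at geometrically spaced frequencies. Irregular spacing is essential: partitions with intervals of comparable length need at least order $t^2$ and $t^{(2-r)/(1-r)}$ points respectively, roughly the square of the optimum. Below the threshold, the knowledge of the drift of the driver is worthless at a generic parameter value. The same thresholds hold for graph CAR processes.
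\end{abstract}

\noindent\textit{Mathematics Subject Classification 2020:} 62F12, 62M05, 62K05, 60G51.\\
\textit{Keywords:} Autoregressive, Continuous-time, \Levy{} process, Asymptotic efficiency, Lower bounds, Irregular sampling, Multilevel methods.

\section{Introduction}

\subsection{Motivation: from mesh conditions to sample sizes}

Consider a $d$-dimensional \Levy{} process $\mathbb{L}=\{\bL_s,\ s\geq0\}$ with summable jumps,
\begin{equation}\label{eqn:L}
\bL_s=\bb s+\Sigma^{1/2}\bW_s+\mathbf{J}_s,\qquad \mathbf{J}_s=\sum_{u\leq s}\Delta\bL_u,
\end{equation}
where $\mathbb{W}$ is a standard Brownian motion and $\mathbb{J}$ has \Levy{} measure $F$. A multivariate continuous-time autoregressive process of order $p$, or MCAR($p$) process, solves the formal equation
\[
D^p\bY_s+A_1D^{p-1}\bY_s+\ldots+A_p\bY_s=D\bL_s .
\]
The case $p=1$ is the Ornstein-Uhlenbeck (OU) process. \citet{LPV} show that the maximum likelihood estimator of $A_1,\ldots,A_p$ from a continuous record on $[0,t]$ converges at rate $\sqrt t$ to a normal law $N(\mathbf 0,\cH_\infty^{-1})$. They recover the same limit from observations on a partition of $[0,t]$, by subtracting the known drift $\bb$ and discarding large increments. The measure $F$ enters only through the tuning of the thresholds, and in applications it is unknown.

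Their theorems allow irregular spacing within limits. The intervals over which increments are taken must have comparable lengths, and the mesh must be $o(1/t)$. Hence far more than $t^2$ observations are used. We ask how small the number of observations can be if these restrictions are dropped and the observation times may be placed anywhere.

The difficulty is that many small jumps in one direction look like a drift. A bias of order $t^{-1/2}$ matters, so in the finite activity case jumps as small as $t^{-1/2}$ have to be resolved. This suggests a mesh of order $1/t$. However, only the \emph{average} contribution of the jumps of a given size is needed, and the smaller the jumps, the shorter the time it takes to measure this average. A very fine mesh is therefore required only during a very short burst. We work out exactly how much can be saved in this way.

\subsection{Contributions and literature review}

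Let $\fF_r$ be the class of \Levy{} measures with $\int(\|z\|^r\vee\|z\|^2)F(dz)<\infty$, so that $r=0$ means finite activity. Define
\begin{equation}\label{eqn:n_r}
n_0(t)=t\log^2t,\qquad n_r(t)=t^{\frac{2-r}{2-2r}}\log t\quad\text{for } r\in(0,1).
\end{equation}
Our main result, Theorem \ref{thm:main}, concerns stationary processes with $\bb$ and $\Sigma>0$ known. It states that the limit $N(\mathbf 0,\cH_\infty^{-1})$ can be attained for all coefficients and all $F\in\fF_r$ from $N_t$ observations if and only if $\liminf N_t/n_r(t)>0$. This holds for every $p$ and $d$. The negative half covers all estimators and all sequential rules for choosing the observation times. It excludes pointwise convergence, without any requirement of regularity or uniformity. We also show that the threshold cannot be reached with intervals of comparable length or, for $r=0$, with a bounded number of sampling rates. Table \ref{table:summary} gives an overview.

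\begin{table}[ht]
\centering
\def\arraystretch{1.5}
\begin{tabular}{|c|c|c|c|}
\cline{2-4}
\multicolumn{1}{c|}{} & \multicolumn{2}{c|}{Intervals of comparable length} & Arbitrary observation times\\
\cline{2-4}
\multicolumn{1}{c|}{} & sufficient\textsuperscript{1} & necessary $(*)$ & necessary and sufficient $(*)$\\
\hline
$r=0$ & $t^{2+\epsilon}$ & $t^2$ & $t\log^2t$\\
\hline
$0<r<1$ & $t^{\frac{2-r}{1-r}+\epsilon}$ & $t^{\frac{2-r}{1-r}}$ & $t^{\frac{2-r}{2-2r}}\log t$\\
\hline
$r=1$ & & impossible & impossible\\
\hline
\end{tabular}
\caption{Order of the number of observations for efficient estimation with unknown $F$. $(*)$ Proved here. \textsuperscript{1}For $p=d=1$ and under further assumptions, \citet[Theorem~3 and Example~5 of the arXiv version]{GLM}. Their example has tempered $r$-stable jumps.}
\label{table:summary}
\end{table}

\paragraph{Efficient drift estimation with jumps}
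Thresholding of increments, cf.\ \citet{Mancini}, was used by \citet{Mai} to estimate the OU coefficient efficiently. For compound Poisson jumps with a bounded density, the conditions of \citet{Mai} and \citet{LPV} call for more than $t^4$ observations. For scalar jump diffusions \citet{GLM} reduce this to $t^{3/2+\epsilon}$, and they obtain the first column of Table \ref{table:summary} when the density is not bounded. \citet{AG} center the thresholded increments at their exact conditional mean. They need no condition on the rate at which the mesh vanishes, but the centering depends on $F$. They can approximate it explicitly, at a cost of $t^{1+\epsilon}$ observations, if $F$ is finite with a $C^\infty$ density. We take the idea of exact centering from their work and \emph{estimate} the centering. The resulting count $t\log^2t$ is smaller still, and it requires no smoothness of $F$. Recent work includes \citet{DJ} on high-dimensional OU processes and \citet{BFS} on CARMA processes under renewal sampling. We know of no earlier result on the minimal sample size for efficiency over all choices of observation times, even for $p=d=1$.

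\paragraph{Lower bounds from small jumps}
\citet{JR} hide a change of volatility in the small jumps to obtain minimax rates on regular grids, over classes similar to $\fF_r$. Distances between laws of \Levy{} increments are bounded by \citet{Liese} and \citet{CDM}. We hide a change of drift instead. The new difficulty is that the perturbation has to escape detection at every sampling frequency at once. For $r=0$ we achieve this by spreading it over order $\log t$ jump sizes.

\paragraph{Multilevel methods}
Writing a bias as a sum of corrections, and spending less on the finer ones, is the principle of multilevel Monte Carlo \citep{Heinrich,Giles}. See \citet{Dereich} for \Levy-driven equations. Here the principle dictates when to observe a single path. We use a multiplicative version of the usual telescoping sum, which is what gives the sharp order for $r=0$, cf.\ Remark \ref{rem:product}.

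\paragraph{Outline of paper}
Section \ref{sec:model} introduces the model and states the main result. Section \ref{sec:lower} contains the lower bounds. Section \ref{sec:upper} constructs the partitions and the estimator. Section \ref{sec:GrCAR} treats graph CAR processes and Section \ref{sec:conclusions} concludes. The longer proofs are in the appendices.

\section{MCAR processes and observation schemes}\label{sec:model}

We write $\mathcal{M}_{n,k}(\R)$ for the real $n\times k$ matrices, $\|\cdot\|$ for Euclidean and operator norms, and $\vect$ for the stacking of columns. The coefficients are arranged as $\bA=(A_p,\ldots,A_1)\in\mathcal{M}_{d,pd}(\R)$. Let $\mathcal{S}\in\mathcal{M}_{pd,pd}(\R)$ have blocks $I_d$ on its block superdiagonal and zeros elsewhere, and put
\[
\cE=(0,\ldots,0,I_d)^\T\in\mathcal{M}_{pd,d}(\R),\qquad \cA=\cA_\bA=\mathcal{S}-\cE\bA .
\]
Let $\fA$ be the open set of those $\bA$ for which all eigenvalues of $\cA_\bA$ have negative real part. For $r\in[0,1]$ and a measure $F$ on $\R^d\setminus\{0\}$ put $\|F\|_r=\int(\|z\|^r\vee\|z\|^2)\,|F|(dz)$. The class $\fF_r$ of positive measures with $\|F\|_r<\infty$ is complete for the metric $\|F-F'\|_r$, and $\fF_r\subseteq\fF_1$.

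\begin{assumption}\label{ass:levy}
The driver has the form \eqref{eqn:L}. The vector $\bb\in\R^d$ and the positive definite matrix $\Sigma$ are fixed and known. The unknown parameter is $(\bA,F)\in\fA\times\fF_r$, for a given $r\in[0,1]$.
\end{assumption}

Assumption \ref{ass:levy} is in force throughout. The vector $\bb$ is the drift without truncation, as in \citet{GLM}. It is denoted by $\tilde{\bb}$ in the finite activity results of \citet{LPV}, whose infinite activity results use a truncated drift instead.

\begin{definition}[Stationary MCAR process]
Under $\PP_{\bA,\bb,F}$, the state-space process $\mathbb{X}$ is the stationary solution of
\begin{equation}\label{eqn:SDE}
d\bX_s=\cA_\bA\bX_s\,ds+\cE\,d\bL_s,
\end{equation}
with $\bX_0$ independent of $\mathbb{L}$. The MCAR($p$) process $\mathbb{Y}$ consists of the first $d$ coordinates of $\mathbb{X}$.
\end{definition}

\begin{remark}\label{rem:facts}
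We use the following standard facts, cf.\ \citet{MS} and \citet[Section~2 and Appendix~B]{LPV}.
\begin{itemize}
\item The blocks of $\bX_s$ are $\bY_s,D\bY_s,\ldots,D^{p-1}\bY_s$. The process $\mathbb{X}$ is ergodic and $\E\|\bX_s-\bX_0\|^2=O(s)$ as $s\downarrow0$.
\item The mean $\bmean=\E[\bX_0]$ has first block $A_p^{-1}\E[\bL_1]$ and its other blocks vanish. Moreover,
\[
\Var(\bX_0)=\int_0^\infty e^{\cA u}\cE\Big(\Sigma+\int zz^\T F(dz)\Big)\cE^\T e^{\cA^\T u}\,du .
\]
\item The matrix $(\cE,\cA\cE,\ldots,\cA^{p-1}\cE)$ is invertible. Hence $\Gamma_\Delta=\int_0^\Delta e^{\cA u}\cE\Sigma\cE^\T e^{\cA^\T u}du$ is positive definite for all $\Delta\in(0,\infty]$, and so is $\Var(\bX_0)$.
\end{itemize}
\end{remark}

Two information matrices play a role:
\[
\cH_\infty=\E[\bX_0\bX_0^\T]\otimes\Sigma^{-1},\qquad \cH^\circ_\infty=\Var(\bX_0)\otimes\Sigma^{-1}.
\]
Up to the order of the coordinates, $\cH_\infty^{-1}$ is the asymptotic covariance of the continuous-time maximum likelihood estimator \citep[Theorem~3.1]{LPV}. The matrix $\cH_\infty^\circ$ is the information that would remain if $\bb$ were unknown. The two differ exactly when $\E[\bL_1]\neq\mathbf 0$.

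\begin{example}
For $p=d=1$ we have $\cH_\infty/\cH^\circ_\infty=1+2\E[L_1]^2/(A_1\Var(L_1))$, which can be arbitrarily large. For $b=0$, $\Sigma=1$, $A_1=1/2$ and standard exponential jumps arriving at rate $5$, the ratio exceeds $10$.
\end{example}

The horizon $t$ runs through a sequence $\cT$ increasing to infinity.

\begin{definition}[Observation scheme]
A scheme with horizon $t$ and budget $N_t\in\mathbb{N}$ consists of times $0=s_0\leq s_1\leq\ldots\leq s_{N_t}\leq t$, where $s_{n+1}$ is a measurable function of $\bY_{s_0},\ldots,\bY_{s_n}$ and of an auxiliary random variable. The latter has a fixed law and is independent of $(\bX_0,\mathbb{L})$. The data are this variable and $\bY_{s_0},\ldots,\bY_{s_{N_t}}$, and their law is denoted by $\PP^t_{\bA,\bb,F}$.
\end{definition}

A partition $\cP_t$ of $[0,t]$ into at most $N_t$ intervals is a deterministic scheme with budget $N_t$. An estimator is any measurable function of the data. Schemes and estimators may depend on $\bb$, $\Sigma$ and $r$.

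\begin{definition}[Efficient schemes]\label{def:efficient}
A sequence of schemes is $r$-efficient if there are estimators $\hat\bA_t$ such that, under $\PP_{\bA,\bb,F}$ for every $(\bA,F)\in\fA\times\fF_r$,
\begin{equation}\label{eqn:CLT}
\sqrt t\,\vect(\hat\bA_t-\bA)\overset{\mathcal L}{\longrightarrow}N(\mathbf 0,\cH_\infty^{-1}),\quad t\to\infty .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:levy} hold, let $\{N_t,\ t\in\cT\}$ be positive integers, and let $n_r$ be given by \eqref{eqn:n_r}.
\begin{enumerate}[label=(\roman*)]
\item If $r<1$ and $\liminf N_t/n_r(t)>0$, then there is an $r$-efficient sequence of partitions with at most $N_t$ intervals.
\item If $r<1$ and $\liminf N_t/n_r(t)=0$, then no sequence of schemes with budgets $N_t$ is $r$-efficient.
\item No sequence of schemes is $1$-efficient.
\end{enumerate}
\end{theorem}
\begin{proof}
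Part (i) follows from Theorem \ref{thm:upper} and the count \eqref{eqn:count}, with the constant $a$ chosen small enough. Parts (ii) and (iii) follow from Theorem \ref{thm:lower} and Remark \ref{rem:deficient}.
\end{proof}

\section{Too few observations: lower bounds}\label{sec:lower}

Write $\dH^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $\dTV(P,Q)=\sup_E|P(E)-Q(E)|$, so that $\dTV\leq\dH$. For $\Delta\in[0,\infty]$ let $Q_\Delta(\bb,F)$ be the law of $\int_0^\Delta e^{\cA u}\cE\,d\bL_u$, where we suppress the dependence on $\bA$. Then $\bX_0$ has law $Q_\infty(\bb,F)$. The times of a scheme are stopping times and $s_{n+1}$ is known at time $s_n$. By the strong Markov property, given the past up to $s_n$,
\begin{equation}\label{eqn:kernel}
\bX_{s_{n+1}}-e^{\cA\Delta}\bX_{s_n}\sim Q_\Delta(\bb,F),\qquad \Delta=s_{n+1}-s_n .
\end{equation}
This reduces the comparison of two drivers to a single interval.

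\begin{lemma}\label{lemma:chain}
Suppose that $\dH^2(Q_\Delta(\bb,F),Q_\Delta(\bb',F'))\leq\eta$ for $\Delta=\infty$ and for every interval length $\Delta$ that the scheme can use. Then $\dH^2(\PP^t_{\bA,\bb,F},\PP^t_{\bA,\bb',F'})\leq(N_t+1)\eta$.
\end{lemma}
\begin{proof}
We may assume $\eta\leq2$. Adding $\bX_{s_0},\ldots,\bX_{s_{N_t}}$ to the data can only increase the distance. By \eqref{eqn:kernel}, the two conditional laws of each state given the earlier data have affinity $1-\dH^2/2\geq1-\eta/2$. Integrating out the states from last to first, the joint laws have affinity at least $(1-\eta/2)^{N_t+1}\geq1-(N_t+1)\eta/2$.
\end{proof}

\subsection{Imitating a drift by small jumps}

Additional jumps can go unnoticed for two reasons. Over a long interval they are masked by the Brownian motion. Over a short interval they are seen, but can be mistaken for jumps that were already there.

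\begin{lemma}\label{lemma:two_bounds}
For each compact $\fK\subset\fA$ there is a constant $C_0\geq1$ with the following property. Let $\bA\in\fK$, $\bb'\in\R^d$ and $F\in\fF_1$. Let $G$ be a finite measure on $\{0<\|z\|\leq x\}$, put $\beta=\int z\,G(dz)$, and let
\[
\eta(\Delta)=\dH^2\big(Q_\Delta(\bb',F+G),\,Q_\Delta(\bb'+\beta,F)\big).
\]
\begin{enumerate}[label=(\roman*)]
\item For $\Delta\in(0,\infty]$ we have $\displaystyle\eta(\Delta)\leq C_0\Big(\int\|z\|^2G(dz)\Big)^2\exp\Big\{\frac{C_0x^2}{\Delta\wedge1}\Big\}$.
\item If $G\ll F$ and $\Delta<\infty$, then $\displaystyle\eta(\Delta)\leq C_0\Delta\Big(\|\beta\|^2+\int\frac{dG}{dF}\,dG\Big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i) we switch on the compensated jumps gradually and bound the Fisher information along this path. Part (ii) is the bound for continuous observation, cf.\ \citet{Liese}. See Appendix \ref{app:two_bounds}.
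\end{proof}

We now combine the two mechanisms. Let $x\in(0,1/2]$, $K\in\mathbb{N}$, $\rho\in(0,1]$ and $\beta\in\R^d$. Put $x_j=2^{-j}x$, let $e_1,\ldots,e_d$ be the standard basis, and define a background $B$ and a perturbation $G$ by
\begin{equation}\label{eqn:BG}
B=\frac{\rho}{K}\sum_{j=0}^{K-1}\sum_{i=1}^d x_j^{-r}\big(\delta_{x_je_i}+\delta_{-x_je_i}\big),\qquad
G=\frac1K\sum_{j=0}^{K-1}\sum_{i:\,\beta_i\neq0}\frac{|\beta_i|}{x_j}\,\delta_{\mathrm{sgn}(\beta_i)x_je_i}.
\end{equation}
These measures satisfy
\begin{equation}\label{eqn:BG_norms}
\|B\|_r=2d\rho,\quad \|G\|_r\leq\sqrt d\,\|\beta\|x_{K-1}^{r-1},\quad \int z\,G(dz)=\beta,\quad\int\|z\|^2G(dz)\leq\sqrt d\,\|\beta\|x .
\end{equation}
The point of the next bound is that it does not depend on the length of the interval.

\begin{lemma}\label{lemma:any_gap}
For each compact $\fK\subset\fA$ there is a constant $C$, independent of $x,K,\rho$ and $\beta$, such that for all $\bA\in\fK$, all $F\in\fF_r$ with $F\geq B$ and all $\Delta\in[0,\infty]$,
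\[
\dH^2\big(Q_\Delta(\bb,F+G),\,Q_\Delta(\bb+\beta,F)\big)\leq C\|\beta\|^2\Big(\frac{x^r}{\rho K\log(1/x)}+x\Big).
\]
\end{lemma}
\begin{proof}
The case $\Delta=0$ is trivial. Otherwise call $j$ visible if $C_0x_j^2>\Delta\log(1/x)$, and hidden if not. Split $G=G'+G''$ into its visible and hidden parts, with means $\beta'$ and $\beta''$. By the triangle inequality it suffices to bound the distances from both laws to $Q_\Delta(\bb+\beta'',F+G')$.

For hidden $j$ we have $\exp\{C_0x_j^2/(\Delta\wedge1)\}\leq e^{C_0}/x$. Lemma \ref{lemma:two_bounds}(i) and \eqref{eqn:BG_norms} give
\[
\dH^2\big(Q_\Delta(\bb,F+G'+G''),\,Q_\Delta(\bb+\beta'',F+G')\big)\leq C\|\beta\|^2x .
\]
If no $j$ is visible we are done. Otherwise $\Delta\leq C_0x^2/\log2$, so that $\Delta\|\beta'\|^2\leq C\|\beta\|^2x$. The numbers $\Delta/x_j^2$ increase by a factor $4$ at each step and, for visible $j$, stay below $C_0/\log(1/x)$. Since $F\geq B$,
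\[
\Delta\int\frac{dG'}{dF}\,dG'\leq\frac{\|\beta\|^2}{\rho K}\sum_{j\text{ visible}}\frac{\Delta}{x_j^2}\,x_j^r\leq\frac{4C_0}{3}\,\frac{\|\beta\|^2x^r}{\rho K\log(1/x)} .
\]
Lemma \ref{lemma:two_bounds}(ii) now bounds the second distance.
\end{proof}

\subsection{Bounding the risk}

By a loss we mean a bounded continuous function $\ell:\R^{pd^2}\to[0,\infty)$ whose sublevel sets are convex and symmetric. Given estimators $\hat\bA_t$, put
\[
\mathcal{R}_t(\bA,F)=\E_{\bA,\bb,F}\big[\ell\big(\sqrt t\,\vect(\hat\bA_t-\bA)\big)\big],\qquad
\mathcal{R}^\circ(\bA,F)=\int\ell\,dN\big(\mathbf 0,(\cH_\infty^\circ)^{-1}\big).
\]

\begin{definition}[Deficient schemes]
A sequence of schemes is $r$-deficient if, for all estimators $\hat\bA_t$ and every loss $\ell$, the inequality
\begin{equation}\label{eqn:risk}
\limsup_{t\to\infty}\mathcal{R}_t(\bA,F)\geq\mathcal{R}^\circ(\bA,F)
\end{equation}
holds for all $(\bA,F)$ in a dense $G_\delta$ subset of $\fA\times\fF_r$.
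\end{definition}

\begin{remark}\label{rem:deficient}
An $r$-deficient sequence is not $r$-efficient. Indeed, the set where $\E[\bL_1]=\bb+\int zF(dz)\neq\mathbf 0$ is open and non-empty, so it contains a point where \eqref{eqn:risk} holds for $\ell(v)=1-e^{-\|v\|^2/2}$. At this point $(\cH^\circ_\infty)^{-1}-\cH_\infty^{-1}$ is positive semi-definite and non-zero. Since $\int\ell\,dN(\mathbf 0,S)=1-\det(I+S)^{-1/2}$, the convergence \eqref{eqn:CLT} fails there.
\end{remark}

\begin{proposition}\label{prop:reduction}
Let $\cT'\subseteq\cT$ be a subsequence, and let $B_t,G_{t,\bc}\in\fF_r$ for $t\in\cT'$ and $\bc\in\R^d$. Suppose that along $\cT'$, for every $\bc$ and every compact $\fK\subset\fA$, we have $\|B_t\|_r\to0$, $\|G_{t,\bc}\|_r\to0$ and
\begin{equation}\label{eqn:mimic}
\sup_{\bA\in\fK}\ \sup_{F\in\fF_r,\,F\geq B_t}\dTV\big(\PP^t_{\bA,\bb,F+G_{t,\bc}},\ \PP^t_{\bA,\bb+\bc/\sqrt t,F}\big)\to0 .
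\end{equation}
Then the sequence of schemes is $r$-deficient.
\end{proposition}
\begin{proof}
By \eqref{eqn:mimic}, near a dense set of parameters the experiment contains the model with unknown drift. The local asymptotic minimax theorem applies to that model, and Baire's theorem turns the local bound into a pointwise one. See Appendix \ref{app:reduction}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass:levy} hold and consider any sequence of schemes with budgets $N_t$. If $r<1$ and $\liminf N_t/n_r(t)=0$, or if $r=1$, then the sequence is $r$-deficient.
\end{theorem}
\begin{proof}
We apply Proposition \ref{prop:reduction} with $B_t$ and $G_{t,\bc}$ given by \eqref{eqn:BG} for $\beta=\bc/\sqrt t$. Let $\eta_t$ be the bound in Lemma \ref{lemma:any_gap}. By Lemma \ref{lemma:chain} it suffices to choose $x$, $K$ and $\rho$, independently of $\bc$, so that $\rho\to0$, $\|G_{t,\bc}\|_r\to0$ and $N_t\eta_t\to0$. Constants may depend on $\bc$ and $\fK$.

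For $r<1$ put $\epsilon_t=\max\{N_t/n_r(t),1/\log t\}$, choose $\cT'$ along which $\epsilon_t\to0$, and let $\rho=\epsilon_t^{1/3}$.
\begin{itemize}
\item If $r=0$, take $x=t^{-1/4}$ and $K=\lceil\frac1{12}\log_2t\rceil$. Then $x_{K-1}\geq t^{-1/3}$, so $\|G_{t,\bc}\|_0\leq Ct^{-1/6}$. Also $\eta_t\leq C/(\rho\,t\log^2t)$, so $N_t\eta_t\leq C\epsilon_t^{2/3}$.
\item If $0<r<1$, take $x=\epsilon_t^{-1/3}t^{-1/(2-2r)}$ and $K=1$. Then $\|G_{t,\bc}\|_r\leq C\epsilon_t^{(1-r)/3}$. Since $\log(1/x)$ is of order $\log t$, we get $\eta_t\leq Cx^r/(\rho\,t\log t)\leq C\epsilon_t^{-2/3}/n_r(t)$, so $N_t\eta_t\leq C\epsilon_t^{1/3}$.
\end{itemize}
For $r=1$ take $\rho=t^{-1/2}$, $x=1/(N_t+1)$ and $K=1$. Then $\|G_{t,\bc}\|_1$ and $N_t\eta_t$ are both $O(t^{-1/2})$.
\end{proof}

\subsection{Restricting the partitions}

As in \citet{LPV}, let $c_{\cP_t}$ denote the length of the shortest interval of $\cP_t$ divided by that of the longest.

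\begin{theorem}\label{thm:restricted}
Let Assumption \ref{ass:levy} hold with $r<1$, and let $\{\cP_t,\ t\in\cT\}$ be an $r$-efficient sequence of partitions with $N_t$ intervals.
\begin{enumerate}[label=(\roman*)]
\item If $\inf_tc_{\cP_t}>0$, then $\liminf N_t/t^{(2-r)/(1-r)}>0$.
\item If $r=0$ and the interval lengths of each $\cP_t$ take at most $k$ values, then $\liminf\log N_t/\log t\geq1+1/k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assuming the contrary, we verify the hypotheses of Proposition \ref{prop:reduction} through Lemma \ref{lemma:chain}. We use \eqref{eqn:BG} with $K=1$, $\rho=1/\log t$ and $\beta=\bc/\sqrt t$.

(i) Suppose that $\epsilon_t=\max\{N_t/t^{(2-r)/(1-r)},1/\log t\}\to0$ along $\cT'$, and take $x=\epsilon_t^{-1/3}t^{-1/(2-2r)}$. Then $\|G_{t,\bc}\|_r\leq C\epsilon_t^{(1-r)/3}$. Every interval has length at least $c_{\cP_t}t/N_t\geq c_{\cP_t}x^2$. Lemma \ref{lemma:two_bounds}(i) gives $\eta(\Delta)\leq Cx^2/t$ for these lengths and for $\Delta=\infty$. Finally $N_tx^2/t\leq\epsilon_t^{1/3}\to0$.

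(ii) Suppose that $N_t\leq t^{1+\alpha}$ along $\cT'$, where $0<\alpha<\gamma<1/k$. The longest interval has length at least $t^{-\alpha}>t^{-\gamma}$. Hence one of the $k$ ranges $(t^{-(i+1)\gamma},t^{-i\gamma}]$, $i=1,\ldots,k$, contains no interval length. Let $x^2$ be its right endpoint. Then $\|G_{t,\bc}\|_0\leq Ct^{(k\gamma-1)/2}\to0$. For $\Delta>x^2$, Lemma \ref{lemma:two_bounds}(i) gives $\eta(\Delta)\leq Cx^2/t\leq Ct^{-1-\gamma}$. For $\Delta\leq x^2t^{-\gamma}$, Lemma \ref{lemma:two_bounds}(ii) gives $\eta(\Delta)\leq C\Delta/(\rho tx^2)\leq Ct^{-1-\gamma}\log t$. Both bounds are $o(1/N_t)$.
\end{proof}

\section{Multilevel observations: efficient estimators}\label{sec:upper}

In this section $r\in[0,1)$ and $t$ is large. The estimator is built in three steps:
\begin{enumerate}
\item Recover the state-space process by finite differences and compute a pilot estimator.
\item Threshold the residuals on a coarse grid. This removes the noise of the jumps, but leaves a bias.
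\item Estimate the bias from short bursts of finer observations, and subtract it.
\end{enumerate}

\subsection{Constructing the partition}

Fix $a>0$ and put $h_j=2^{-j}$. Choose integers $j_0=j_0(t)\to\infty$ with $2^{j_0}\leq\log t$. Let $j_1$ be the smallest $j\geq2$ with $(jh_j)^{1-r}\leq1/t$. Then $j_0<j_1=O(\log t)$ and $j_1h_{j_1}\geq\frac12t^{-1/(1-r)}$. Let $\mathcal{Q}_t$ consist of the following points.
\begin{itemize}
\item The coarse grid $u_k=kh_{j_0}$ for $k=0,\ldots,M$, where $M=\lfloor(t-1)/h_{j_0}\rfloor$.
\item For each $j=j_0,\ldots,j_1-1$, the endpoints and midpoints of
\[
M_j=\big\lceil a\,t\,j\,(jh_j)^{-r/2}\big\rceil
\]
consecutive blocks of length $h_j$. We call these blocks the $j$-th burst.
\end{itemize}
The bursts have total length at most $1+at\sum_{j\geq j_0}(jh_j)^{1-r/2}=o(t)$. We place them one after another in $[0,t-1]$. With $\delta=t^{-3}h_{j_1}^2$, the observation partition is
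\[
\cP_t=\{u+i\delta:\ u\in\mathcal{Q}_t,\ i=0,\ldots,p-1\}\cup\{t\}.
\]
The sum $\sum_{j<j_1}j(jh_j)^{-r/2}$ is $O(\log^2t)$ if $r=0$. If $r>0$ its terms grow geometrically, so it is $O(t^{r/(2-2r)}\log t)$. Since $M\leq t\log t=o(n_r(t))$,
\begin{equation}\label{eqn:count}
\limsup_{t\to\infty}\#\cP_t/n_r(t)\leq C_{p,r}\,a,
\end{equation}
where $C_{p,r}$ depends only on $p$ and $r$.

\subsection{Approximating the derivatives}

As in \citet{LPV}, derivatives are approximated on a much finer scale than increments. For $u\geq0$, let $\hat\bX_u$ have as its blocks the forward difference quotients of $\mathbb{Y}$ at $u$, with step $\delta$ and orders $0,\ldots,p-1$. It is observed for $u\in\mathcal{Q}_t$. The quotient of order $i$ equals $\int_{[0,1]^i}D^i\bY_{u+\delta(v_1+\ldots+v_i)}\,dv$, so Remark \ref{rem:facts} gives
\begin{equation}\label{eqn:FD}
\E\|\hat\bX_u-\bX_u\|^2\leq C\delta .
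\end{equation}
Sums over $k$ run from $0$ to $M-1$, and $\bar\bX=M^{-1}\sum_k\hat\bX_{u_k}$. Let $\check S$ be the slope matrix in the least squares regression, with intercept, of $\hat\bX_{u_{k+1}}$ on $\hat\bX_{u_k}$. The pilot estimator is
\[
\check\bA=-h_{j_0}^{-1}\,\cE^\T\log\check S,
\]
with the principal matrix logarithm. An estimator is set to zero whenever a logarithm or inverse in its definition does not exist.

\begin{lemma}\label{lemma:pilot}
We have $\bar\bX\to\bmean$ and $M^{-1}\sum_k\hat\bX_{u_k}\hat\bX_{u_k}^\T\to\E[\bX_0\bX_0^\T]$ in probability, and $\check\bA-\bA=O_\PP(t^{-1/2})$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:pilot}.
\end{proof}

\subsection{Thresholding the jumps}

Put $\Phi_j=\int_0^{h_j}e^{\cA s}ds$, which is invertible for large $j$. The innovation of a block $[u,u+h_j]$ is
\begin{equation}\label{eqn:innovation}
\xi^j_u=\bX_{u+h_j}-e^{\cA h_j}\bX_u-\Phi_j\cE\bb=\int_u^{u+h_j}e^{\cA(u+h_j-s)}\cE\,\big(\Sigma^{1/2}d\bW_s+d\mathbf{J}_s\big).
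\end{equation}
It is independent of the past up to $u$, and its law does not depend on $u$. Fix $\kappa\geq32\sqrt{pd\|\Sigma\|}$ and define, for $v\in\R^{pd}$,
\[
\nu_j=\kappa\sqrt{jh_j},\qquad\chi_j(v)=\min\big\{1,(2-\|v\|/\nu_j)_+\big\},\qquad\psi_j(v)=v\,\chi_j(v).
\]
For $j\geq2$ we have $\sqrt{4/3}\leq\nu_j/\nu_{j+1}\leq\sqrt2$. The map $\chi_j$ is $\nu_j^{-1}$-Lipschitz. The map $\psi_j$ is odd, bounded by $\nu_j$ and Lipschitz uniformly in $j$. Let
\[
\mu_j=\Phi_j^{-1}\E[\psi_j(\xi^j_0)],\qquad\pi_j=\E[\chi_j(\xi_0^j)] .
\]
Thus $\mu_j$ is the bias per unit of time caused by the jumps that survive thresholding at level $j$.

To compare two successive levels, consider a block $[u,u+h_j]$. Write $\xi=\xi_u^j$ for its innovation, and $\xi'=\xi_u^{j+1}$ and $\xi''=\xi^{j+1}_{u+h_{j+1}}$ for those of its halves. Then $\xi=e^{\cA h_{j+1}}\xi'+\xi''$. Define
\begin{equation}\label{eqn:V}
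\begin{split}
\bV^j&=\xi\,\big\{\chi_j(\xi)-\chi_{j+1}(\xi')\chi_{j+1}(\xi'')\big\}\\
&=\psi_j(\xi)-e^{\cA h_{j+1}}\psi_{j+1}(\xi')\chi_{j+1}(\xi'')-\chi_{j+1}(\xi')\psi_{j+1}(\xi'').
\end{split}
\end{equation}
The variables $\xi'$ and $\xi''$ are independent, and $(e^{\cA h_{j+1}}+I)\Phi_{j+1}=\Phi_j$. Taking expectations gives the exact recursion
\begin{equation}\label{eqn:recursion}
\mu_j=\mathbf{d}_j+\pi_{j+1}\mu_{j+1},\qquad\mathbf{d}_j=\Phi_j^{-1}\E[\bV^j].
\end{equation}

\begin{lemma}\label{lemma:moments}
Let $(\bA,F)\in\fA\times\fF_r$ and put $\varepsilon_j=\nu_j^{r-1}\int_{\|z\|\leq5\nu_j}\|z\|F(dz)+h_j\nu_j^{-r}$. Then $\sum_{j\geq2}\varepsilon_j<\infty$, and as $j\to\infty$:
\begin{enumerate}[label=(\roman*)]
\item $\PP\big(\max\{\|\xi\|,\|\xi'\|,\|\xi''\|\}>\nu_{j+1}/2\big)=O(h_j^{1/2})$;
\item $\E\|\bV^j\|^2=O(h_j\nu_j^{2-r}\varepsilon_j)$;
\item $\|\mu_j\|=O(\nu_j^{1-r}\varepsilon_j)$;
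\item $\E\|\cE^\T\psi_j(\xi)-\Sigma^{1/2}(\bW_{u+h_j}-\bW_u)\|^2=o(h_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:moments}.
\end{proof}

\begin{remark}\label{rem:product}
The product of cut-offs in \eqref{eqn:V} matters. Suppose that one half of a block contains a large jump. In the usual additive telescoping sum, the coarse term discards the whole block while the fine term keeps the Brownian increment of the other half. This adds a variance of order $1/M_j$ at level $j$. For $r=0$ and $\sum_jM_j=O(t\log^2t)$, the Cauchy-Schwarz inequality shows that $\sum_j1/M_j$ cannot be $o(1/t)$. In \eqref{eqn:V} both terms discard the whole block.
\end{remark}

\subsection{Removing the bias}

Replacing $\bX$ by $\hat\bX$ and $\bA$ by $\check\bA$ in $\Phi_j$, in the first expression of \eqref{eqn:innovation} and in \eqref{eqn:V} gives $\check\Phi_j$, the residuals $\hat\xi_u^j$ and $\hat\bV^j$. Averaging over the blocks of the $j$-th burst, put
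\[
\hat{\mathbf{d}}_j=\check\Phi_j^{-1}\frac1{M_j}\sum_{\text{blocks}}\hat\bV^j,\qquad\hat\pi_{j+1}=\frac1{M_j}\sum_{\text{blocks}}\chi_{j+1}(\hat\xi').
\]
Starting from $\hat\mu_{j_1}=\mathbf 0$, define $\hat\mu_j=\hat{\mathbf{d}}_j+\hat\pi_{j+1}\hat\mu_{j+1}$ for $j=j_1-1,\ldots,j_0$.

\begin{proposition}\label{prop:bias}
For all $a>0$ and $(\bA,F)\in\fA\times\fF_r$ we have $\hat\mu_{j_0}-\mu_{j_0}=o_\PP(t^{-1/2})$.
\end{proposition}
\begin{proof}
The bursts are just long enough for level $j$ to contribute a variance $O(\varepsilon_j/t)$, and $\sum_{j\geq j_0}\varepsilon_j\to0$. The bias left below level $j_1$ is $O(\varepsilon_{j_1}t^{-1/2})$. See Appendix \ref{app:bias}.
\end{proof}

Our estimator is a one-step correction of the pilot:
\begin{equation}\label{eqn:estimator}
\hat\bA_t=\check\bA-\cE^\T\sum_k\big(\psi_{j_0}(\hat\xi^{j_0}_{u_k})-\check\Phi_{j_0}\hat\mu_{j_0}\big)\hat\bX_{u_k}^\T\Big(h_{j_0}\sum_k\hat\bX_{u_k}\hat\bX_{u_k}^\T\Big)^{-1}.
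\end{equation}
For comparison, let $\hat\bA_t^\circ$ be given by \eqref{eqn:estimator} with the same residuals, with $\hat\mu_{j_0}$ replaced by $\mathbf 0$, and with the three displayed factors $\hat\bX_{u_k}$ replaced by $\hat\bX_{u_k}-\bar\bX$. This estimator does not use the bursts.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass:levy} hold with $r<1$, and let $a>0$. For every $(\bA,F)\in\fA\times\fF_r$,
\begin{equation}\label{eqn:expansion}
\sqrt t\,(\hat\bA_t-\bA)=-\frac1{\sqrt t}\int_0^t\Sigma^{1/2}d\bW_s\,\bX_{s-}^\T\ \E[\bX_0\bX_0^\T]^{-1}+o_\PP(1),
\end{equation}
and \eqref{eqn:CLT} holds. Hence $\{\cP_t,\ t\in\cT\}$ is $r$-efficient. Moreover, $\sqrt t\,\vect(\hat\bA^\circ_t-\bA)\overset{\mathcal L}{\longrightarrow}N(\mathbf 0,(\cH^\circ_\infty)^{-1})$.
\end{theorem}
\begin{proof}
We linearize $\psi_{j_0}$ in the pilot error. By Proposition \ref{prop:bias} the remaining sum is a martingale up to $o_\PP(\sqrt t)$, and Lemma \ref{lemma:moments}(iv) identifies it with the stochastic integral. See Appendix \ref{app:upper}.
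\end{proof}

\begin{remark}
The estimator $\hat\bA^\circ_t$ uses at most $p(t2^{j_0}+1)$ observations, and $j_0$ may grow arbitrarily slowly. So the bound \eqref{eqn:risk} is attained whenever $N_t/t\to\infty$. The transition is therefore abrupt. For all budgets with $t\ll N_t\ll n_r(t)$ the best generic covariance is $(\cH^\circ_\infty)^{-1}$, and at any positive multiple of $n_r(t)$ it drops to $\cH_\infty^{-1}$.
\end{remark}

\subsection{Practical considerations}

\begin{itemize}
\item The partition does not depend on $\bb$, $\Sigma$ or $d$. The estimator uses $\bb$, and uses $\Sigma$ only through an upper bound on its norm.
\item By Lemma \ref{lemma:pilot}, $\hat\cH_t=(M^{-1}\sum_k\hat\bX_{u_k}\hat\bX_{u_k}^\T)\otimes\Sigma^{-1}$ is consistent for $\cH_\infty$, which yields confidence regions.
\item Theorem \ref{thm:upper} is a pointwise statement, like the theorems of \citet{LPV}. We do not claim uniformity over bounded subsets of $\fF_r$.
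\item We count observations and put no limit on their time resolution. The constants $\kappa$ and $\delta$ were chosen to keep the proofs short, and we have not studied finite sample behavior.
\end{itemize}

\section{Application: GrCAR}\label{sec:GrCAR}

Let $\bar A$ be the column-normalized adjacency matrix of a known graph on $d$ nodes, with at least one edge and no loops. The graph CAR (GrCAR) model of \citet{LPV} has coefficients $A_k(\theta)=\theta^{(k,1)}I_d+\theta^{(k,2)}\bar A^\T$, where $\theta\in\Theta=\{\theta\in\R^{p\times2}:\bA(\theta)\in\fA\}$. Write $\vect\,\bA(\theta)=\Xi\,\vect\,\theta$. The matrix $\Xi$ has full column rank, and the continuous-time information is $\mathcal{K}_\infty=\Xi^\T\cH_\infty\Xi$. Although there are now only $2p$ parameters, the thresholds do not change.

\begin{theorem}
Theorem \ref{thm:main} remains true if $r$-efficiency means that some estimators satisfy $\sqrt t\,\vect(\hat\theta_t-\theta)\overset{\mathcal L}{\longrightarrow}N(\mathbf 0,\mathcal{K}_\infty^{-1})$ for every $(\theta,F)\in\Theta\times\fF_r$.
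\end{theorem}
\begin{proof}
For (i), put $\vect\,\hat\theta_t=(\Xi^\T\hat\cH_t\Xi)^{-1}\Xi^\T\hat\cH_t\,\vect\,\hat\bA_t$ and apply Theorem \ref{thm:upper} and Slutsky's lemma.

For (ii) and (iii), the proof of Theorem \ref{thm:lower} verifies the hypotheses of Proposition \ref{prop:reduction}. In Appendix \ref{app:reduction}, replace $\fA$ by the open set $\Theta$ and restrict the local parameter to $\bU=\bA(\vartheta)$, $\vartheta\in\R^{p\times2}$. This gives \eqref{eqn:risk} for estimators of $\theta$, with information $\mathcal{K}^\circ_\infty=\Xi^\T\cH_\infty^\circ\Xi$. The matrix $\mathcal{K}_\infty-\mathcal{K}_\infty^\circ$ has quadratic form $\|\Sigma^{-1/2}\bA(\vartheta)\bmean\|^2$. If $\vartheta^{(p,1)}=1$ and all other entries vanish, this equals $\|\Sigma^{-1/2}\E[\bY_0]\|^2$, which is positive when $\E[\bL_1]\neq\mathbf 0$. We conclude as in Remark \ref{rem:deficient}.
\end{proof}

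\section{Conclusions and Outlook}\label{sec:conclusions}

For a driver with known drift and unknown \Levy{} measure in $\fF_r$, $r<1$, we have found the exact order of the number of observations needed to match the continuous-time maximum likelihood estimator. Up to logarithms, it is the square root of the number that is necessary when the intervals have comparable lengths. Irregular spacing is thus a source of information in this problem. For finite activity, $t\log^2t$ observations are enough, and no sequential rule can manage with a smaller order.

Three questions remain. First, one would like a criterion deciding whether a \emph{given} irregular partition is efficient, since our recursion relies on nested blocks. Second, for risks that are uniform over bounded subsets of $\fF_r$, we expect a continuous transition between the two covariances as $N_t/n_r(t)$ varies, and it would be interesting to find its shape. Third, if the jump intensity depends on the state, the bias becomes a function, and the bursts would have to explore the state space.

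\appendix

\section{Lower bounds: proofs}

\subsection{Proof of Lemma \ref{lemma:two_bounds}}\label{app:two_bounds}

\begin{proof}
(i) Let $\Delta<\infty$ and put $g(u)=\Gamma_\Delta^{-1/2}e^{\cA u}\cE$. We first show that, uniformly in $\bA\in\fK$,
\begin{equation}\label{eqn:g}
\int_0^\Delta\|g(u)\|^2du\leq pd\,\|\Sigma^{-1}\|,\qquad\sup_{0\leq u\leq\Delta}\|g(u)\|^2\leq\frac{C}{\Delta\wedge1}.
\end{equation}
The first bound follows by taking the trace in $\int_0^\Delta g\Sigma g^\T du=I$. For the second, let $f$ be an entry of $g$. By the Cayley-Hamilton theorem, $f$ solves a monic linear differential equation of order $pd$, whose constant coefficients are bounded uniformly on $\fK$. Let $\tau=\Delta\wedge1$ and $[u_0,u_0+\tau]\subseteq[0,\Delta]$. Then $\tilde f(v)=f(u_0+\tau v)$ solves an equation of the same kind with the same bound on its coefficients. For non-zero solutions, the ratio $\sup_{[0,1]}\tilde f^2/\int_0^1\tilde f^2$ is a continuous function of the coefficients and of the normalized initial data, so it is bounded by compactness. Thus $\sup_{[0,\Delta]}f^2\leq C\tau^{-1}\int_0^\Delta f^2$, which proves \eqref{eqn:g}.

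Both laws in the lemma contain the contribution of $\bb'$ and $F$ as a convolution factor. Removing this common factor can only increase the distance. Next subtract $\int_0^\Delta e^{\cA u}\cE\beta\,du$ and multiply by $\Gamma_\Delta^{-1/2}$. This shows that $\eta(\Delta)$ is at most the squared Hellinger distance between $Z+S_1$ and $Z$. Here $Z$ is standard normal on $\R^{pd}$, with density $\phi$, and $\{S_\theta,\ \theta\geq0\}$ is an independent compensated compound Poisson process. Its \Levy{} measure $\Pi$ is the image of $\one_{[0,\Delta]}(u)\,du\,G(dz)$ under $(u,z)\mapsto g(u)z$.

The density of $Z+S_\theta$ is $f_\theta(v)=\E[\phi(v-S_\theta)]>0$. By Dynkin's formula, $\partial_\theta f_\theta(v)=\E[k(v-S_\theta)]$, where
\[
k(v)=\int\big\{\phi(v-y)-\phi(v)+y^\T\nabla\phi(v)\big\}\Pi(dy)=\phi(v)\int\big\{e^{y^\T v-\|y\|^2/2}-1-y^\T v\big\}\Pi(dy).
\]
The Cauchy-Schwarz inequality gives $(\partial_\theta f_\theta(v))^2/f_\theta(v)\leq\E[(k^2/\phi)(v-S_\theta)]$. Therefore
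\begin{align*}
\eta(\Delta)&\leq\int\Big(\int_0^1\partial_\theta\sqrt{f_\theta(v)}\,d\theta\Big)^2dv\leq\frac14\int\frac{k(v)^2}{\phi(v)}\,dv\\
&=\frac14\iint\big(e^{y^\T y'}-1-y^\T y'\big)\Pi(dy)\Pi(dy')\leq\frac18\exp\Big\{x^2\sup_{u\leq\Delta}\|g(u)\|^2\Big\}\Big(\int\|y\|^2\Pi(dy)\Big)^2 .
\end{align*}
Now apply \eqref{eqn:g}. The case $\Delta=\infty$ follows because $Q_\Delta\to Q_\infty$ weakly and $\dH$ is jointly lower semicontinuous under weak convergence.

(ii) The integral $\int_0^\Delta e^{\cA u}\cE\,d\bL_u$ is a fixed function of two independent objects: the continuous part of $\mathbb{L}$ and its Poisson random measure on $[0,\Delta]$. Between the two drivers, these objects have Hellinger affinities
\[
\exp\Big\{-\frac\Delta8\|\Sigma^{-1/2}\beta\|^2\Big\}\quad\text{and}\quad\exp\Big\{-\frac\Delta2\int\Big(\sqrt{1+\tfrac{dG}{dF}}-1\Big)^2dF\Big\}.
\]
The claim follows from $1-e^{-s}\leq s$ and $\sqrt{1+s}-1\leq s/2$.
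\end{proof}

\subsection{Proof of Proposition \ref{prop:reduction}}\label{app:reduction}

We use the H\'ajek-Le Cam local asymptotic minimax theorem in the following form \citep[Theorem~3.11.5]{VW}. Let $\{P_{t,v},\ v\in\R^n\}$ be probability measures with
\[
\log\frac{dP_{t,v}}{dP_{t,0}}=v^\T Z_t-\frac12v^\T\mathcal{I}v+o_{P_{t,0}}(1),\qquad Z_t\overset{\mathcal L}{\longrightarrow}N(\mathbf 0,\mathcal{I})\ \text{ under }P_{t,0},
\]
where $\mathcal{I}$ is positive definite. Then, for all statistics $T_t$ and every loss $\ell$,
\begin{equation}\label{eqn:LAM}
\sup_{I\subset\R^n\text{ finite}}\ \liminf_{t\to\infty}\ \max_{v\in I}\E_{t,v}[\ell(T_t-v)]\geq\int\ell\,dN(\mathbf 0,\mathcal{I}^{-1}).
\end{equation}

\begin{proof}
\emph{Step 1: continuity.} For $\Delta\in(0,\infty]$, the law $Q_\Delta(\bb,F)$ is the convolution of a non-degenerate normal law and the law with characteristic function
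\[
v\mapsto\exp\Big\{\int_0^\Delta\!\!\int\big(e^{iv^\T e^{\cA u}\cE z}-1\big)F(dz)\,du\Big\}.
\]
The mean and covariance of the first factor are continuous in $(\bA,\bb)$. The second factor is weakly continuous in $(\bA,F)$, because $\|z\|\leq\|z\|^r\vee\|z\|^2$ and $\|e^{\cA u}\|$ decays exponentially, locally uniformly on $\fA$. So the density of $Q_\Delta(\bb,F)$ is jointly continuous in its argument and in $(\bA,\bb,F)$. By Scheff\'e's lemma, the law of $\bX_0$ and, for each fixed past, the conditional law of $\bX_{s_{n+1}}$ are continuous in total variation. By induction on $n$ and dominated convergence, so is $\PP^t_{\bA,\bb,F}$. Hence $\mathcal{R}_t$ is continuous on $\fA\times\fF_r$. So is $\mathcal{R}^\circ$, by Remark \ref{rem:facts}. The sets
\[
O_n=\bigcup_{t\in\cT,\,t\geq n}\{\mathcal{R}_t>\mathcal{R}^\circ-1/n\},\qquad n\in\mathbb{N},
\]
are therefore open, and \eqref{eqn:risk} holds on their intersection. The space $\fA\times\fF_r$ is completely metrizable. By Baire's theorem, it remains to show that each $O_n$ is dense.

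\emph{Step 2: a dense set of base points.} Let $(\bA,F_0)\in\fA\times\fF_r$ and $\epsilon>0$. Choose a subsequence $\cT''\subseteq\cT'$ with $\sum_{t\in\cT''}\|B_t\|_r<\epsilon$, and put $F=F_0+\sum_{t\in\cT''}B_t$. Then $\|F-F_0\|_r<\epsilon$, and $F\geq B_t$ for all $t\in\cT''$. It suffices to show that $(\bA,F)$ lies in the closure of $O_n$. From now on $t\in\cT''$.

\emph{Step 3: the model with unknown drift.} Let $\bmean=\E_{\bA,\bb,F}[\bX_0]$. For $\bU\in\mathcal{M}_{d,pd}(\R)$ put
\[
\bA_{t,\bU}=\bA+\bU/\sqrt t,\qquad\bb_{t,\bU}=\bb+\bU\bmean/\sqrt t,\qquad\gamma_s=\Sigma^{-1/2}\bU(\bX_{s-}-\bmean),
\]
and define $P_{t,\bU}$ by
\[
\frac{dP_{t,\bU}}{d\PP_{\bA,\bb,F}}=\exp\Big\{-\frac1{\sqrt t}\int_0^t\gamma_s^\T d\bW_s-\frac1{2t}\int_0^t\|\gamma_s\|^2ds\Big\}.
\]
Condition on $\bX_0$, $\mathbb{J}$ and the auxiliary variable. Then $\gamma$ is a progressive functional of $\mathbb{W}$, and integration by parts gives $\|\gamma_s\|\leq C(1+\sup_{u\leq s}\|\bW_u\|)$ on $[0,t]$, with $C$ depending on $t$ and the conditioning. Under such a linear growth bound the exponential has conditional mean one \citep[Corollary~3.5.16]{KS}. By Girsanov's theorem, under $P_{t,\bU}$ the process $\mathbb{X}$ solves \eqref{eqn:SDE} on $[0,t]$ with parameters $(\bA_{t,\bU},\bb_{t,\bU},F)$, while $\bX_0$ keeps its law. By Step 1 this law is within $o(1)$ of the new stationary law in total variation. Hence the law of the data under $P_{t,\bU}$ is within $o(1)$ of $\PP^t_{\bA_{t,\bU},\bb_{t,\bU},F}$. By \eqref{eqn:mimic} it is also within $o(1)$ of $\PP^t_{\bA_{t,\bU},\bb,F+G_{t,\bU\bmean}}$.

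\emph{Step 4: conclusion.} By ergodicity, $t^{-1}\int_0^t\|\gamma_s\|^2ds\to\vect(\bU)^\T\cH_\infty^\circ\vect(\bU)$. With the central limit theorem for continuous martingales, this verifies the hypothesis of \eqref{eqn:LAM} for $v=\vect(\bU)$ and $\mathcal{I}=\cH^\circ_\infty$. Take $T_t=\sqrt t\,\vect(\hat\bA_t-\bA)$. As $\ell$ is bounded, Step 3 yields a finite set $I$ with
\[
\liminf_{t\in\cT''}\ \max_{\bU\in I}\mathcal{R}_t(\bA_{t,\bU},F+G_{t,\bU\bmean})>\mathcal{R}^\circ(\bA,F)-1/n .
\]
For each $\bU\in I$, the points $(\bA_{t,\bU},F+G_{t,\bU\bmean})$ converge to $(\bA,F)$. Since $\mathcal{R}^\circ$ is continuous, the maximizing point belongs to $O_n$ for all large $t$.
\end{proof}

\section{Multilevel observations: proofs}

In this appendix $(\bA,F)\in\fA\times\fF_r$ is fixed. Constants may depend on the model and on $a$ and $\kappa$, but not on $t$, on $j$ or on the block.

\subsection{Proof of Lemma \ref{lemma:pilot}}\label{app:pilot}

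\begin{proof}
Write $h=h_{j_0}$. By \eqref{eqn:FD} and Remark \ref{rem:facts}, the two empirical moments differ by $O(h^{1/2})$ in $L^1$ from the averages of $\bX_s$ and $\bX_s\bX_s^\T$ over $[0,Mh]$. The ergodic theorem gives their limits. In particular the empirical covariance matrix $\hat\Gamma$ converges in probability to $\Var(\bX_0)$.

Let $\tilde\xi_k=\xi_{u_k}^{j_0}-\E[\xi_0^{j_0}]$. For a constant vector $v$ we have $\hat\bX_{u_{k+1}}=v+e^{\cA h}\hat\bX_{u_k}+\tilde\xi_k+\omega_k$, where $\E\|\omega_k\|^2\leq C\delta\leq Ch^2/t^3$. Hence
\[
\check S-e^{\cA h}=\frac1M\sum_k(\tilde\xi_k+\omega_k)(\hat\bX_{u_k}-\bar\bX)^\T\,\hat\Gamma^{-1}.
\]
The averages $M^{-1}\sum_k\tilde\xi_k\bX_{u_k}^\T$ and $M^{-1}\sum_k\tilde\xi_k$ have orthogonal summands with second moments $O(h)$. They are thus $O_\PP(\sqrt{h/M})=O_\PP(ht^{-1/2})$. The terms containing $\omega_k$ or $\hat\bX_{u_k}-\bX_{u_k}$ are $O_\PP(\delta^{1/2})$. So $\check S-e^{\cA h}=O_\PP(ht^{-1/2})$. The logarithm is Lipschitz on $\{\|S-I\|\leq1/2\}$, and $-h^{-1}\cE^\T\log e^{\cA h}=-\cE^\T\cA=\bA$ for small $h$. The claim follows.
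\end{proof}

\subsection{Proof of Lemma \ref{lemma:moments}}\label{app:moments}

\begin{proof}
Since $r<1$, the sequence $\nu_j^{r-1}$ grows geometrically, so $\sum_{j:\,5\nu_j\geq\|z\|}\nu_j^{r-1}\leq C\|z\|^{r-1}$. Also $h_j\nu_j^{-r}\leq Ch_j^{1/2}$. Hence $\sum_j\varepsilon_j\leq C(\|F\|_r+1)$.

Write $h=h_j$ and $\nu=\nu_j$. Take $j$ so large that $\nu\leq1$, $\|\Phi_j^{-1}\|\leq2/h$ and $\frac12\|v\|\leq\|e^{\cA s}v\|\leq2\|v\|$ for all $v$ and $s\in[0,h]$. Call a jump small if its norm is at most $5\nu$, and large otherwise. Let $S$ be the sum of the norms of the small jumps in the block, and let $\Lambda$ be the number of large jumps. Then
\[
\E[S]\leq h\nu^{1-r}\varepsilon_j,\qquad\PP(\Lambda\geq1)\leq\|F\|_r\,h\nu^{-r},\qquad\PP(\Lambda\geq2)\leq\big(\|F\|_r\,h\nu^{-r}\big)^2 .
\]
The Gaussian part of each of $\xi,\xi',\xi''$ has covariance at most $4h\|\Sigma\|I$. Its norm exceeds $\nu/8$ with probability at most
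\[
2pd\exp\Big\{-\frac{\kappa^2j}{512\,pd\,\|\Sigma\|}\Big\}\leq2pd\,h^2 .
\]
Let $\Omega_1$ be the event that all three Gaussian parts have norm at most $\nu/8$, that $S\leq\nu/16$ and that $\Lambda\leq1$. Let $\Omega_0=\Omega_1\cap\{\Lambda=0\}$. The bounds above and Markov's inequality give
\begin{equation}\label{eqn:Omega}
\PP(\Omega_1^c)\leq Ch\nu^{-r}\varepsilon_j,\qquad\PP(\Omega_0^c)\leq Ch\nu^{-r}\leq Ch^{1/2}.
\end{equation}

(i) On $\Omega_0$ all three innovations have norm at most $\nu/8+2S\leq\nu/4\leq\nu_{j+1}/2$. Apply \eqref{eqn:Omega}.

(ii) On $\Omega_0$ all cut-offs in \eqref{eqn:V} equal one. On $\Omega_1\setminus\Omega_0$, both $\xi$ and one of $\xi',\xi''$ have norm at least $5\nu/2-\nu/4>2\nu$, so both terms in the braces vanish. Thus $\bV^j=\mathbf 0$ on $\Omega_1$. Since always $\|\bV^j\|\leq4\nu$, the claim follows from \eqref{eqn:Omega}.

(iii) Let $\zeta$ be the Gaussian part of $\xi$. By symmetry and independence, $\E[\psi_j(\zeta)\one_{\{\Lambda=0\}}]=\mathbf 0$. The difference $\psi_j(\xi)-\psi_j(\zeta)\one_{\{\Lambda=0\}}$ equals $\xi-\zeta$ on $\Omega_0$ and vanishes on $\Omega_1\setminus\Omega_0$. Therefore
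\[
\|\E[\psi_j(\xi)]\|\leq2\E[S]+2\nu\,\PP(\Omega_1^c)\leq Ch\nu^{1-r}\varepsilon_j .
\]
Multiply by $\|\Phi_j^{-1}\|\leq2/h$.

(iv) Put $w=\Sigma^{1/2}(\bW_{u+h}-\bW_u)$. On $\Omega_0$ we have $\|\cE^\T\psi_j(\xi)-w\|\leq\|\cE^\T\zeta-w\|+2S$. Here $\E\|\cE^\T\zeta-w\|^2=O(h^3)$ by the It\^o isometry, and $\E[S^2\one_{\Omega_0}]\leq\nu\E[S]=o(h)$. The contribution of $\Omega_0^c$ is at most
\[
2\nu^2\PP(\Omega_0^c)+2\E[\|w\|^4]^{1/2}\,\PP(\Omega_0^c)^{1/2}\leq Ch(\nu^{2-r}+h^{1/4})=o(h).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:bias}}\label{app:bias}

\begin{proof}
By Lemma \ref{lemma:pilot} it suffices to argue on the event $E_t=\{\|\check\bA-\bA\|\leq\lambda t^{-1/2}\}$, for an arbitrary fixed $\lambda$. Constants may now also depend on $\lambda$.

\emph{Step 1: residuals.} Put $R_u=1+\|\bX_u\|+th_{j_1}^{-1}\|\hat\bX_u-\bX_u\|$. By \eqref{eqn:FD}, the last term has second moment $O(1/t)$. For a block $[u,u+h_j]$ with $j_0\leq j<j_1$, let $R=R_u+R_{u+h_{j+1}}+R_{u+h_j}$, so that $\E[R^2]\leq C$. With $\check\cA=\cA_{\check\bA}$, the exponential series gives, on $E_t$ and for $j_0\leq i\leq j_1$,
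\[
e^{\check\cA h_i}-e^{\cA h_i}=-h_i\cE(\check\bA-\bA)+O(h_i^2t^{-1/2}),\qquad\check\Phi_i-\Phi_i=O(h_i^2t^{-1/2}).
\]
Consequently $\|\check\Phi_i^{-1}\|\leq C/h_i$ and $\|\check\Phi_i^{-1}-\Phi_i^{-1}\|\leq Ct^{-1/2}$. Since $\|\hat\bX_u-\bX_u\|\leq t^{-1}h_{j_1}R_u$, we also obtain, on $E_t$,
\begin{equation}\label{eqn:residual}
\big\|\hat\xi-\xi-h_j\cE(\check\bA-\bA)\hat\bX_u\big\|\leq Ct^{-1/2}h_j\,(h_j+t^{-1/2})\,R,
\end{equation}
and likewise for the two halves. In particular, each of the three residuals is within $Ct^{-1/2}h_jR$ of the corresponding innovation.

Call the block quiet if its three innovations have norm at most $\nu_{j+1}/2$ and $R\leq h_j^{-1/2}$. Let $\mathcal{N}$ be the event that it is not quiet. Lemma \ref{lemma:moments}(i) and the inequalities of Markov and Cauchy-Schwarz give
\begin{equation}\label{eqn:quiet}
\PP(\mathcal{N})\leq Ch_j^{1/2},\qquad\E[R\one_{\mathcal{N}}]\leq Ch_j^{1/4}.
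\end{equation}
On $E_t$, the residual errors of a quiet block are at most $Ct^{-1/2}h_j^{1/2}\leq\nu_{j+1}/2$ for large $t$. So all its cut-offs equal one, for innovations and residuals alike, and $\hat\bV^j=\bV^j=\mathbf 0$. For the other blocks we use the second line of \eqref{eqn:V}, which also holds for the residuals with $\check\cA$ in place of $\cA$. The Lipschitz and sup-norm bounds on $\psi$ and $\chi$ then give, on $E_t$,
\begin{equation}\label{eqn:plugin}
h_j^{-1}\|\hat\bV^j-\bV^j\|+|\chi_{j+1}(\hat\xi')-\chi_{j+1}(\xi')|\leq Ct^{-1/2}R\,\one_{\mathcal{N}} .
\end{equation}

\emph{Step 2: errors at one level.} Let $\bar{\mathbf{d}}_j$ and $\bar\pi_{j+1}$ be defined like $\hat{\mathbf{d}}_j$ and $\hat\pi_{j+1}$, but from $\Phi_j$ and the true innovations. They are averages of $M_j\geq at$ independent terms with means $\mathbf{d}_j$ and $\pi_{j+1}$. By Lemma \ref{lemma:moments}(i), $\Var(\bar\pi_{j+1})\leq Ch_j^{1/2}/t$. Together with \eqref{eqn:quiet}, \eqref{eqn:plugin} and $\|\bV^j\|\leq4\nu_j\leq Ch_j^{1/4}$, this gives
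\begin{equation}\label{eqn:level_small}
\E\Big[\big(\|\hat{\mathbf{d}}_j-\bar{\mathbf{d}}_j\|+|\hat\pi_{j+1}-\pi_{j+1}|\big)\one_{E_t}\Big]\leq Ct^{-1/2}h_j^{1/4}.
\end{equation}
Moreover $M_jh_j\geq a\kappa^{r-2}\,t\,\nu_j^{2-r}$, so Lemma \ref{lemma:moments}(ii) yields
\begin{equation}\label{eqn:level_var}
\E\|\bar{\mathbf{d}}_j-\mathbf{d}_j\|^2\leq\frac{C\nu_j^{2-r}\varepsilon_j}{M_jh_j}\leq\frac{C\varepsilon_j}{t}.
\end{equation}

\emph{Step 3: summing over levels.} Let $w_j=\prod_{j_0<i\leq j}\hat\pi_i$, so that $1=w_{j_0}\geq w_{j_0+1}\geq\ldots\geq0$. Subtracting \eqref{eqn:recursion} from its empirical version and iterating, we find
\[
\hat\mu_{j_0}-\mu_{j_0}=\sum_{j=j_0}^{j_1-1}w_j(\bar{\mathbf{d}}_j-\mathbf{d}_j)+\sum_{j=j_0}^{j_1-1}w_j\big\{\hat{\mathbf{d}}_j-\bar{\mathbf{d}}_j+(\hat\pi_{j+1}-\pi_{j+1})\mu_{j+1}\big\}-w_{j_1}\mu_{j_1}.
\]
By Lemma \ref{lemma:moments}(iii) and the choice of $j_1$, the $\mu_j$ are bounded and the last term is $O(t^{-1/2}\varepsilon_{j_1})=o(t^{-1/2})$. By \eqref{eqn:level_small}, the second sum is $O(t^{-1/2}h_{j_0}^{1/4})$ in $L^1$ on $E_t$. Since the weights are monotone, summation by parts bounds the norm of the first sum by
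\[
\max_{j_0\leq n<j_1}\Big\|\sum_{j=j_0}^{n}(\bar{\mathbf{d}}_j-\mathbf{d}_j)\Big\|.
\]
The bursts do not overlap, so these summands are independent and centered. By Doob's inequality and \eqref{eqn:level_var}, the maximum has second moment at most $Ct^{-1}\sum_{j\geq j_0}\varepsilon_j=o(1/t)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
We keep the notation of Appendix \ref{app:bias}. Write $h=h_{j_0}$ and $\psi=\psi_{j_0}$, and let $\xi_k$, $\hat\xi_k$, $R_{(k)}$ and $\mathcal{N}_k$ refer to the block $[u_k,u_{k+1}]$. Put
\[
\varrho_k=\psi(\hat\xi_k)-\psi(\xi_k)-h\cE(\check\bA-\bA)\hat\bX_{u_k}.
\]
On $E_t$, for a quiet block $\psi$ acts as the identity on $\xi_k$ and $\hat\xi_k$. For the other blocks we use that $\psi$ is Lipschitz. By \eqref{eqn:residual} and $\|\hat\bX_{u_k}\|\leq R_{(k)}$, on $E_t$,
\[
\|\varrho_k\|\,(1+\|\hat\bX_{u_k}\|)\leq Ct^{-1/2}h\,R_{(k)}^2\,\big(h+t^{-1/2}+\one_{\mathcal{N}_k}\big).
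\]
The variable $R_{(k)}$ is the sum of three terms with the law of $1+\|\bX_0\|\in L^2$ and a term that tends to zero in $L^2$. Since $\PP(\mathcal{N}_k)\to0$, it follows that $\E[R_{(k)}^2\one_{\mathcal{N}_k}]\to0$, uniformly in $k$ by stationarity. As $Mh\leq t$,
\begin{equation}\label{eqn:remainder}
\sum_k\|\varrho_k\|\,(1+\|\hat\bX_{u_k}\|)=o_\PP(\sqrt t).
\end{equation}
By Proposition \ref{prop:bias}, $\check\Phi_{j_0}\hat\mu_{j_0}-\E[\psi(\xi_0)]=o_\PP(ht^{-1/2})$. Let $\mathbf{g}_k=\cE^\T\{\psi(\xi_k)-\E[\psi(\xi_0)]\}$. When we insert the definition of $\varrho_k$ into \eqref{eqn:estimator}, the pilot error cancels because $\cE^\T\cE=I_d$. We are left with
\begin{equation}\label{eqn:linear}
\hat\bA_t-\bA=-\Big\{\sum_k\mathbf{g}_k\hat\bX_{u_k}^\T+o_\PP(\sqrt t)\Big\}\Big(h\sum_k\hat\bX_{u_k}\hat\bX_{u_k}^\T\Big)^{-1}.
\end{equation}
We make three replacements in the first sum.
\begin{itemize}
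\item Replacing $\hat\bX_{u_k}$ by $\bX_{u_k}$ changes it by $O_\PP(M\delta^{1/2})=o_\PP(1)$, since $\mathbf{g}_k$ is bounded.
\item Replacing $\mathbf{g}_k$ by $\Sigma^{1/2}(\bW_{u_{k+1}}-\bW_{u_k})$ changes it by a sum of martingale differences. By Lemma \ref{lemma:moments}(iv) and independence from $\bX_{u_k}$, this sum has second moment $M\cdot o(h)=o(t)$.
\item The resulting sum differs from $\int_0^t\Sigma^{1/2}d\bW_s\bX_{s-}^\T$ by a term with second moment $O(th+1)$, by the It\^o isometry.
\end{itemize}
With Lemma \ref{lemma:pilot} this proves \eqref{eqn:expansion}. By ergodicity and the martingale central limit theorem, the vectorized right-hand side of \eqref{eqn:expansion} is asymptotically normal with covariance $\E[\bX_0\bX_0^\T]^{-1}\otimes\Sigma=\cH_\infty^{-1}$.

For $\hat\bA^\circ_t$, note that $\sum_k(\hat\bX_{u_k}-\bar\bX)=\mathbf 0$. We may therefore subtract $\E[\psi(\xi_0)]$ from $\psi(\hat\xi_k)$ without changing the estimator, and the pilot error cancels as before. By \eqref{eqn:remainder}, Equation \eqref{eqn:linear} holds for $\hat\bA_t^\circ$ with $\hat\bX_{u_k}-\bar\bX$ in place of $\hat\bX_{u_k}$. Since $\sum_k\mathbf{g}_k=O_\PP(\sqrt t)$ and $\bar\bX\to\bmean$, we may replace $\bar\bX$ by $\bmean$ in the first sum. The same three replacements give \eqref{eqn:expansion} with $\bX-\bmean$ in place of $\bX$. The asymptotic covariance is $\Var(\bX_0)^{-1}\otimes\Sigma=(\cH_\infty^\circ)^{-1}$.
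\end{proof}

\end{document}
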